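# Collaborative Prediction: The Minimax Cost of Choosing Which Datasets to Join

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $K$ regression datasets, collaborative prediction asks for the partition whose pooled least squares fits have the smallest total out-of-sample error. Kim, Wang, Li and Chen (2025) characterized when two datasets should be merged and gave a one-sided test that requires knowledge of the covariate distributions. We determine the minimax regret of the problem for every $K$. In dimension $p$, with smallest sample size $n$, noise level $\sigma$ and confidence $1-e^{-t}$, it is of order

$$
\frac{\sigma^2}{n}\Big\{K\sqrt{p\min(p,\log K)}+\sqrt{Kpt}+t\Big\}.
$$

Minimizing the leave-one-out error over partitions attains this rate without tuning. The upper bound holds for sub-Gaussian data once $n$ exceeds a constant multiple of $p$ plus logarithmic terms. It allows unknown and arbitrarily different covariances, unequal sample sizes, and misspecification. The lower bound holds in a Gaussian linear model with known covariances and noise level.

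## 1 INTRODUCTION

Merging datasets lowers the variance of a fitted model, but it creates bias when the sources differ. Kim et al. (2025) pose the resulting decision as a search for the partition of the datasets with the smallest population loss. For two linear models with Gaussian noise, their main theorem states that merging lowers the expected loss exactly when

$$
\Delta=A_0\sigma^2-\|\beta_1-\beta_2\|_{B_0}^2>0. \tag{1}
$$

Here $A_0$ and $B_0$ depend on the covariate distributions. Their Lemma 1 turns (1) into a sufficient condition that holds with high probability.

Three questions remain. Can (1) be decided without knowing $A_0$ and $B_0$? How small a value of $|\Delta|$ can be resolved? How close can one come to the best partition of many datasets? We answer all three up to constant factors.

**Table 1: Comparison of guarantees.**

| | Kim et al. (2025) | This paper |
|---|---|---|
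| Datasets covered by the theory | 2 | any $K$ |
| Response | linear, equal Gaussian noise | sub-Gaussian residual, no model |
| Covariates | $A_0,B_0$ known | sub-Gaussian, otherwise unknown |
| Guarantee | sufficient condition to merge | regret against the best partition |
| Lower bound | none | matching in $K,p,n,\delta$ |

We make three contributions.

- For two datasets, we decide (1) in both directions from the data alone, at the optimal margin (Theorem 1).
- For any number of datasets, we prove an oracle inequality with leading constant one for the population loss of the selected models (Theorem 2).
- We show that no rule for choosing a partition has a remainder of smaller order (Theorem 3).

Our upper bounds need sub-Gaussian covariates and the sample size condition (2) below. Lemma 1 of Kim et al. needs neither, since it is given $A_0$ and $B_0$. Earlier work and the origins of our tools are discussed in Appendix A.

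## 2 COLLABORATIVE PREDICTION

An example shows what kind of guarantee is possible. Take two datasets of size $n$ with standard Gaussian covariates and coefficients $\pm\theta\mathbf e$, where $\mathbf e$ is the first coordinate vector. The gain $\Delta$ is quadratic in $\theta$ and changes sign at some $\theta_*\asymp\sigma\sqrt{p/n}$. The data locate $\theta$ only to within $\sigma/\sqrt n$, so near $\theta_*$ the gain is uncertain by about $\sigma^2\sqrt p/n$. Wrong decisions are therefore unavoidable, and we measure how much they cost.

### 2.1 Formulation

For $k=1,\dots,K$, with $K\ge2$, the dataset $D_k$ consists of $n_k$ draws from a distribution $P_k$ on $\mathbb R^p\times\mathbb R$. All draws are independent. Put $n=\min_kn_k$ and $N=\sum_kn_k$.

A *cell* is a nonempty set $I\subset\{1,\dots,K\}$. Let $\hat\beta_I$ be the ordinary least squares (OLS) estimator on $\bigcup_{k\in I}D_k$, and let $G_I$ be the Gram matrix of these data. For a cell $I$ and a partition $S$, define

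$$
L(I)=\sum_{k\in I}\mathbb E_{(x,y)\sim P_k}(y-x^\top\hat\beta_I)^2,\qquad L(S)=\sum_{I\in S}L(I).
$$

The expectation is over a fresh observation only, so $L(S)$ is the population loss of the models actually fitted. This is the objective in Section 2.1 of Kim et al. The *regret* of a data-dependent partition $\hat S$ is $L(\hat S)-\min_SL(S)$.

### 2.2 Collaborative Prediction for Regression

#### 2.2.1 A Data-Driven Criterion for Combining Datasets

Under $P_k$, let $\Sigma_k=\mathbb Exx^\top\succ0$, $\beta_k=\Sigma_k^{-1}\mathbb Exy$ and $\varepsilon=y-x^\top\beta_k$. Write $\|a\|_M^2=a^\top Ma$ and $\hat\Sigma_k=G_{\{k\}}/n_k$.

**Assumption 1.** There are $\kappa\ge1$ and $\sigma>0$ such that, under every $P_k$,

$$
\|a^\top x\|_{\psi_2}\le\kappa\|a\|_{\Sigma_k}\ \text{ for all }a\in\mathbb R^p,\qquad \|\varepsilon\|_{\psi_2}\le\kappa\sigma .
$$

The covariates need not be centered, and $\varepsilon$ may depend on $x$. No relation among the $\Sigma_k$ or among the $\beta_k$ is assumed.

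Throughout, $0<\delta\le1/3$ and $t=\log(1/\delta)$. The positive constants $c,C,C_0$ depend only on $\kappa$. The upper bounds assume

$$
n\ge C_0\{p+\log(N/\delta)\}. \tag{2}
$$

The lower bounds use *Gaussian instances*. In these, all $n_k$ equal $n$, $x\sim N(0,\Sigma_k)$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$. The decision rule may know $\sigma$ and the $\Sigma_k$, and may randomize.

Our criterion is the classical leave-one-out error (Allen, 1974; Stone, 1974), weighted to match $L$:

$$
\mathrm{CV}(I)=\sum_{k\in I}\frac1{n_k}\sum_{i\in D_k}\left(\frac{y_i-x_i^\top\hat\beta_I}{1-x_i^\top G_I^{-1}x_i}\right)^2,\qquad \mathrm{CV}(S)=\sum_{I\in S}\mathrm{CV}(I).
$$

We set $\mathrm{CV}(I)=\infty$ when the expression is undefined.

> **Algorithm 1: Leave-One-Out Partitioning**
>
> Input: datasets $D_1,\dots,D_K$.
>
> 1. Compute $\mathrm{CV}(I)$ for every cell $I$.
> 2. Starting from $\mathrm{opt}(\emptyset)=0$, compute $\mathrm{opt}(J)=\min_{\emptyset\ne I\subset J}\{\mathrm{CV}(I)+\mathrm{opt}(J\setminus I)\}$ for every cell $J$.
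> 3. Return a partition $\hat S$ attaining $\mathrm{opt}(\{1,\dots,K\})$.

The algorithm uses $2^K-1$ fits and $O(3^K)$ further operations.

#### 2.2.2 Provable Guarantee for Two Datasets

For $K=2$, let $\Delta=\mathbb E[L(\{1\})+L(\{2\})-L(\{1,2\})]$. In the model of Kim et al., this is the quantity in (1). Averaging over the training data calls for an inverse moment condition, which is used only in the next theorem.

**Theorem 1.** Let $K=2$.

(a) Suppose that Assumption 1 and (2) hold, and that $\mathbb E\|\Sigma_k^{1/2}\hat\Sigma_k^{-1}\Sigma_k^{1/2}\|^4\le\kappa^4$ for $k=1,2$. If

$$
|\Delta|\ge C\sigma^2(\sqrt{pt}+t)/n,
$$

then with probability at least $1-\delta$, Algorithm 1 merges if and only if $\Delta>0$.

(b) Let $n\ge C_0p$. If $\delta<1/16$ and $t\le p$, every rule errs with probability greater than $\delta$ on some Gaussian instance with $|\Delta|\ge c\sigma^2\sqrt{pt}/n$. If only $\Delta\ne0$ is required, the worst-case error probability of every rule is at least $1/2$.

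Proposition 1 of Kim et al. asserts that their test finds the better option with probability $1-5\delta$. By part (b), this must be read in the one-sided sense of their Lemma 1, because a two-sided guarantee needs a margin.

#### 2.2.3 Extension to Multiple Datasets

The next two theorems are our main result. Define

$$
\rho=\frac{\sigma^2}{n}\Big\{K\sqrt{p\min(p,\log K)}+\sqrt{Kpt}+t\Big\}.
$$

**Theorem 2.** Under Assumption 1 and (2), with probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$
L(\hat S)\le\min_SL(S)+C\rho .
$$

**Theorem 3.** There are absolute constants $c,C_0,\delta_0>0$ with the following property. For all $K\ge2$, $p\ge1$, $n\ge C_0p$ and $\delta\le\delta_0$, every rule $\tilde S$ has a Gaussian instance on which

$$
\mathbb P\big(L(\tilde S)\ge\min_SL(S)+c\rho\big)>\delta .
$$

On Gaussian instances, separate fits have total excess loss of order $\sigma^2Kp/n$. At fixed confidence, the minimax regret is therefore a fraction of order $\min\{1,\sqrt{(\log K)/p}\}$ of that loss. This fraction vanishes if and only if $\log K=o(p)$.

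The remainder can be smaller when the best partition is very accurate. Let $\mathcal E(S)=L(S)-\sum_k\mathbb E_{P_k}\varepsilon^2$ be the excess loss, and let $\mathcal E^*=\min_S\mathcal E(S)$. Put $T=K\log(K+1)+t$.

**Proposition 1.** In the setting of Theorem 2, suppose that all $n_k$ equal $n$ and that $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$. Then with probability at least $1-\delta$,

$$
\mathcal E(\hat S)\le\mathcal E^*+C\Big(\sqrt{\mathcal E^*\sigma^2T/n}+\sigma^2T/n\Big).
$$

All proofs are in Appendix B. The proof of Theorem 2 has two parts. We first show that $\mathrm{CV}-L$ concentrates exponentially, after removing a term common to all partitions. This bound deteriorates on cells containing very dissimilar datasets. We then show that such cells can be split at little cost in both $\mathrm{CV}$ and $L$.

## 3 CONCLUSION

We have determined the minimax regret of choosing which regression datasets to join, and shown that leave-one-out attains it. Ignorance of the covariate distributions and misspecification of the model cost only a constant factor.

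Algorithm 1 takes time exponential in $K$, and we do not know whether a polynomial-time rule can return an equally good partition. Our lower bound for the factor $\sqrt{\log K}$ uses strong covariate shift, so the rate under a common covariance also remains open. Sharp constants, classification, and the regime $p>n$ are not treated here.

# Supplementary Material

## A Related Work

**Deciding whether to pool.** Testing whether a linear restriction lowers the mean squared error goes back to Toro-Vizcarrondo and Wallace (1968). Obst et al. (2021) and Cherkaoui et al. (2025) test for positive transfer to one target, conditionally on the covariates. Yang et al. (2020) derive high-dimensional asymptotics for the pooled risk. Wang et al. (2026) compute the expected risk of a fixed partition in an isotropic model. Our results concern the regret of a data-dependent partition, for the objective of Kim et al. (2025), which is the closest earlier work.

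**Multi-task learning and model selection.** Gao et al. (2015) and Duan and Wang (2023) obtain estimation rates for clustered tasks. Arora and Wagle (2026) study the grouping of scalar effects, and Solnon et al. (2012) prove oracle inequalities for multi-task ridge regression.

For fixed designs with Gaussian noise, remainders of the form in Proposition 1 are known for unbiased risk estimation (Kneip, 1994; Cauchois et al., 2021). We do not claim that form as new. Our contribution is the random-design guarantee under unknown covariate shift and misspecification, together with the matching lower bound.

Blanchard et al. (2024) show that convex combinations of sample means approach an oracle as the dimension grows. Under covariate shift, pooled OLS has matrix weights and is not such a combination.

**Cross-validation and concentration.** Rahnama Rad et al. (2020) bound the mean squared error of leave-one-out in high dimensions. Avelin and Viitasaari (2022) prove concentration under a log-Sobolev condition. Here we need exponential tails at the scale $\sqrt p/n$, for observations that are not identically distributed.

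Lemma 1 uses the method of mixtures (de la Peña et al., 2009). Lemma 2 is a localized variant of the entropy argument of Maurer and Pontil (2021). The bound on the mean in Lemma 3 is a stability argument in the style of Bousquet and Elisseeff (2002). The lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009).

## B Proofs and Details

By scaling, we take $\sigma=1$. The constants $c,C$ may change between lines. They remain valid when $C_0$ increases, and $C_0$ is fixed last. In particular, (2) lets us assume $N^3e^{-cn}\le1$ for each constant $c$ that occurs. The identity matrix is $\mathbf I$.

We use two standard facts (Vershynin, 2018, Chapter 2). First, $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. Second,

$$
\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{C\lambda^2\|X\|_{\psi_1}^2}\qquad\text{when }|\lambda|\,\|X\|_{\psi_1}\le c. \tag{3}
$$

Let $\Omega_I$ be the event that, for all $k\in I$,

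$$
\|\Sigma_k^{-1/2}\hat\Sigma_k\Sigma_k^{-1/2}-\mathbf I\|\le\tfrac14\sqrt{n/n_k},\qquad \max_{i\in D_k}\|x_i\|^2_{\Sigma_k^{-1}}\le n/4. \tag{4}
$$

Let $\Omega=\Omega_{\{1,\dots,K\}}$. Bernstein's inequality and a $1/4$-net of the sphere give $\mathbb P(\Omega^c)\le CN9^pe^{-cn}$. After decreasing $c$, (2) gives $\mathbb P(\Omega^c)\le e^{-cn}\le\delta/4$.

### B.1 Concentration Inequalities

**Lemma 1.** Let $(x_i,e_i)$ be independent, with $\Lambda_i=\mathbb Ex_ix_i^\top$ and $\mu_i=\mathbb Ex_ie_i$. Suppose that $\sum_i\Lambda_i=\mathbf I$, that $\|a^\top x_i\|_{\psi_2}\le\kappa\|a\|_{\Lambda_i}$ for all $a$, and that $\|e_i\|_{\psi_2}\le2\kappa$. For weights $\omega_i\in[0,1]$, put

$$
\zeta=\sum_i(x_ie_i-\mu_i),\qquad \zeta_\omega=\sum_i\omega_i(x_ie_i-\mu_i),
$$

$$
U=p+\|\zeta\|^2+\|\zeta_\omega\|^2+\sum_ie_i^2\min(\|x_i\|^2,1).
$$

Then $\mathbb E[e^{cU}\mathbf 1_{\mathcal G}]\le e^{Cp}$, where $\mathcal G=\{\sum_ix_ix_i^\top\preceq2\mathbf I\}$.

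*Proof.* For every $a\in\mathbb R^p$,

$$
\mathbb E\exp\{a^\top(x_ie_i-\mu_i)-\kappa^2(a^\top x_i)^2\}\le\exp(C\|a\|_{\Lambda_i}^2).
$$

If $\|a\|_{\Lambda_i}\le c$, this follows from (3). Otherwise, the inequality $a^\top x_ie_i\le\kappa^2(a^\top x_i)^2+e_i^2/(4\kappa^2)$ bounds the left side by $2\exp(C\|a\|_{\Lambda_i})$, which suffices.

Apply the display to $\omega_ia$ and multiply over $i$. This gives $\mathbb E[e^{a^\top\zeta_\omega}\mathbf 1_{\mathcal G}]\le e^{C\|a\|^2}$. Integrating over $a\sim N(0,2c\mathbf I)$ for small $c$ gives $\mathbb E[e^{c\|\zeta_\omega\|^2}\mathbf 1_{\mathcal G}]\le e^{Cp}$. The same holds for $\zeta$.

Convexity and Cauchy–Schwarz give

$$
\mathbb Ee^{ce_i^2\min(\|x_i\|^2,1)}\le1+\mathbb E[\|x_i\|^2e^{ce_i^2}]\le1+C\operatorname{tr}\Lambda_i .
$$

The product over $i$ is at most $e^{Cp}$. Hölder's inequality combines the three bounds. ∎

Below, $\mathbb E_j$ and $\mathbb P_j$ integrate over the $j$th observation only.

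**Lemma 2.** Let $F$ and $Y_j\ge0$ be functions of at most $N$ independent observations. Let $F_j$ not depend on the $j$th observation, and suppose $|F|,|F_j|\le C_1n$. Put $V_j=\mathbb E_j[Y_j^2e^{c_1Y_j}]$. Suppose that an event $\mathcal A$ satisfies the following:

- $\mathbb P(\mathcal A^c)\le e^{-c_1n}$;
- on $\mathcal A$, we have $|F-F_j|\le Y_j$ and $V_j\le C_1$ for all $j$;
- $\mathbb E[e^{c_1\sum_jV_j}\mathbf 1_{\mathcal A}]\le e^d$ for some $d\ge1$.

Then, under (2), $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le Cd\lambda^2$ for $|\lambda|\le c$. The constants depend only on $c_1$ and $C_1$.

*Proof.* Write $\operatorname{Ent}X=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$ and $D_j=F-F_j$. The modified log-Sobolev inequality (Boucheron et al., 2013, Theorem 6.6) is the first inequality in

$$
\operatorname{Ent}e^{\lambda F}\le\sum_j\mathbb E\big[e^{\lambda F}(e^{-\lambda D_j}+\lambda D_j-1)\big]\le\lambda^2\sum_j\mathbb E\big[e^{\lambda F_j}D_j^2e^{|\lambda D_j|}\big].
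$$

Let $\mathcal A_j=\{\mathbb P_j(\mathcal A)\ge1/2\}$, so that $\mathbb P(\mathcal A_j^c)\le2e^{-c_1n}$. For small $|\lambda|$, the parts of the expectations outside $\mathcal A\cap\mathcal A_j$ sum to at most

$$
CNn^2e^{(C|\lambda|-c_1)n}\,\mathbb Ee^{\lambda F}\le C\,\mathbb Ee^{\lambda F}.
$$

On $\mathcal A_j$ we have $V_j\le C_1$, because $V_j$ does not depend on observation $j$. Markov's inequality gives $\mathbb P_j(\mathcal A\cap\{Y_j\le2\sqrt{C_1}\})\ge1/4$ there. Hence $e^{\lambda F_j}\le C\,\mathbb E_j[\mathbf 1_{\mathcal A}e^{\lambda F}]$ on $\mathcal A_j$. The remaining part of the $j$th expectation is therefore at most

$$
\mathbb E[\mathbf 1_{\mathcal A_j}e^{\lambda F_j}V_j]\le C\,\mathbb E[\mathbf 1_{\mathcal A}e^{\lambda F}V_j].
$$

With $V=\mathbf 1_{\mathcal A}\sum_jV_j$, we have shown that $\operatorname{Ent}e^{\lambda F}\le C\lambda^2\mathbb E[(1+V)e^{\lambda F}]$. The duality formula for entropy gives

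$$
c_1\mathbb E[Ve^{\lambda F}]\le\operatorname{Ent}e^{\lambda F}+\mathbb Ee^{\lambda F}\log\mathbb Ee^{c_1V}.
$$

Thus $\operatorname{Ent}e^{\lambda F}\le Cd\lambda^2\mathbb Ee^{\lambda F}$ for small $|\lambda|$. Equivalently, the derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda F}$ is at most $Cd$. Integrating from $0$ proves the claim. ∎

### B.2 Leave-One-Out Error of a Single Cell

For a cell $I$, define

$$
H_I=\sum_{k\in I}n_k\Sigma_k,\qquad W_I=\sum_{k\in I}\Sigma_k,\qquad \beta_I=H_I^{-1}\sum_{k\in I}n_k\Sigma_k\beta_k,
$$

$$
b_{k,I}=\|\beta_I-\beta_k\|_{\Sigma_k},\qquad s_I^2=1+\max_{k\in I}b_{k,I}^2 .
$$

Sums over $i$ and $j$ run over the observations of the cell. Put $\omega_i=n/n_k$ for $i\in D_k$, and

$$
Z_I=n\{\mathrm{CV}(I)-L(I)\}-\sum_i\omega_i(\varepsilon_i^2-\mathbb E\varepsilon_i^2).
$$

The subtracted terms have the same total for every partition.

Let $e_i=(y_i-x_i^\top\beta_I)/s_I$. For the rest of this subsection, we then replace $x_i$ by $H_I^{-1/2}x_i$. Lemma 1 applies, with $\sum_i\mu_i=0$ and $\Lambda_i\preceq\mathbf I/n_k$ for $i\in D_k$. Denote its variable $U$ by $U_I$. Define

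$$
G=\sum_ix_ix_i^\top,\qquad u=G^{-1}\zeta=H_I^{1/2}(\hat\beta_I-\beta_I)/s_I,
$$

$$
r_i=e_i-x_i^\top u,\qquad h_i=x_i^\top G^{-1}x_i .
$$

On $\Omega_I$,

$$
\tfrac34\mathbf I\preceq G\preceq\tfrac54\mathbf I,\qquad \|x_i\|^2\le\tfrac14,\qquad \|u\|^2+\sum_ir_i^2\|x_i\|^2\le CU_I. \tag{5}
$$

On this event all leverages are at most $1/2$, even after one observation is deleted. The function $\varphi(h)=(1-h)^{-2}$ is bounded and Lipschitz on $[0,1/2]$.

**Lemma 3.** For $|\lambda|\le c/s_I^2$,

$$
\log\mathbb E[e^{\lambda Z_I}\mathbf 1_{\Omega_I}]\le C|I|+C\lambda^2\Big\{ps_I^4+n\sum_{k\in I}b_{k,I}^2(1+b_{k,I}^2)\Big\}.
$$

*Proof.* Write $U=U_I$ and $s=s_I$, and put

$$
g=\sum_i\omega_i\mu_i,\qquad W=\sum_i\omega_i\Lambda_i,\qquad G_\omega=\sum_i\omega_ix_ix_i^\top .
$$

Let $Q_i(u)=-2\mu_i^\top u+\|u\|_{\Lambda_i}^2$ and $Q=\sum_i\omega_iQ_i$. Then

$$
Z_I=s^2F+\sum_i\omega_i(\chi_i-\mathbb E\chi_i),
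$$

where

$$
F=\sum_i\omega_i\{r_i^2\varphi(h_i)-e_i^2\}-Q(u),\qquad \chi_i=s^2e_i^2-\varepsilon_i^2 .
$$

For $i\in D_k$ we have $\|\chi_i\|_{\psi_1}\le Cb_{k,I}(1+b_{k,I})$, and $\sum_{i\in D_k}\omega_i^2\le n$. By (3) and Cauchy–Schwarz, it suffices to prove

$$
\log\mathbb E[e^{\lambda F}\mathbf 1_{\Omega_I}]\le C(|I|+p\lambda^2)\qquad\text{for }|\lambda|\le c. \tag{6}
$$

On $\Omega_I$ we have $|F|\le CU$, by (5) and the identity

$$
F=\sum_i\omega_ir_i^2(\varphi(h_i)-1)-2\zeta_\omega^\top u+u^\top(G_\omega-W)u .
$$

Steps 1 and 2 take place on $\Omega_I$. Elsewhere, any undefined quantity is set to zero.

*Step 1: deleting one observation.* Let $G'$, $u_{-j}$ and $F_j$ be $G$, $u$ and $F$ computed without observation $j$, keeping the same function $Q$. Put

$$
r_i'=e_i-x_i^\top u_{-j},\qquad h_i'=x_i^\top G'^{-1}x_i,\qquad \pi_{ij}=x_i^\top G'^{-1}x_j .
$$

The Sherman–Morrison formula gives

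$$
u-u_{-j}=r_jG'^{-1}x_j,\qquad r_i'=r_i+r_j\pi_{ij},\qquad h_i'=h_i+\frac{\pi_{ij}^2}{1+h_j'} .
$$

It also gives $\pi_{ij}=(1+h_j')x_i^\top G^{-1}x_j$. Hence $\sum_i\pi_{ij}^2\le C\|x_j\|^2$ and $\sum_j\pi_{ij}^2\le C\|x_i\|^2$. By (5),

$$
\sum_j\|u-u_{-j}\|^2+\sum_{i,j}(r_i^2+r_j^2)\pi_{ij}^2\le CU. \tag{7}
$$

The following vectors do not depend on observation $j$:

$$
f_j=\sum_{i\ne j}\omega_i\varphi(h_i')r_i'x_i+Wu_{-j}-g,\qquad a_j=G'^{-1}f_j,\qquad d_{ij}=r_i'G'^{-1}x_i\quad(i\ne j).
$$

Expanding the squares yields

$$
\begin{aligned}
F-F_j={}&\omega_j(r_j'^2-e_j^2)-2r_ja_j^\top x_j+\sum_{i\ne j}\omega_ir_i^2\{\varphi(h_i)-\varphi(h_i')\}\\
&+r_j^2\Big\{\sum_{i\ne j}\omega_i\varphi(h_i')\pi_{ij}^2-\|G'^{-1}x_j\|_W^2\Big\}.
\end{aligned}
$$

Use $|r_j|\le|r_j'|$ and $r_i'\pi_{ij}=d_{ij}^\top x_j$. We obtain $|F-F_j|\le Y_j$, where

$$
Y_j=C\Big\{(|e_j|+|x_j^\top u_{-j}|)(|x_j^\top u_{-j}|+|x_j^\top a_j|)+e_j^2\min(\|x_j\|^2,1)+\sum_{i\ne j}(d_{ij}^\top x_j)^2\Big\}.
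$$

*Step 2: summing the influences.* Define the full-sample versions $d_i=r_iG^{-1}x_i$ and $a=G^{-1}f$, where

$$
f=\sum_i\omega_i\varphi(h_i)r_ix_i+Wu-g=\zeta_\omega+(W-G_\omega)u+\sum_i\omega_i(\varphi(h_i)-1)r_ix_i .
$$

For any scalars $c_i$, we have $\|\sum_ic_ix_i\|^2\le\frac54\sum_ic_i^2$. With (5), this gives $\|a\|^2+\sum_i\|d_i\|^2\le CU$. With the formulas of Step 1, it also gives

$$
\|f-f_j\|^2\le C\Big\{r_j^2\|x_j\|^2+\sum_{i\ne j}(r_i^2+r_j^2)\pi_{ij}^2\Big\}.
$$

Moreover,

$$
a-a_j=G'^{-1}(f-f_j-x_jx_j^\top a),\qquad d_{ij}-d_i=\pi_{ij}(r_jG'^{-1}x_i+r_iG^{-1}x_j).
$$

So (7) implies $\sum_j\|a-a_j\|^2+\sum_j\sum_{i\ne j}\|d_{ij}-d_i\|^2\le CU$. Set

$$
\Phi_j=\|u_{-j}\|_{\Lambda_j}^2+\|a_j\|_{\Lambda_j}^2+\sum_{i\ne j}\|d_{ij}\|_{\Lambda_j}^2+\operatorname{tr}\Lambda_j .
$$

Compare each vector with its full-sample version, and use $\Lambda_j\preceq\mathbf I/n$ and $\sum_j\Lambda_j=\mathbf I$. This gives

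$$
\max_j\Phi_j\le CU/n,\qquad \sum_j\Phi_j\le CU. \tag{8}
$$

*Step 3: concentration.* Let $\mathcal A=\Omega_I\cap\{U\le n\}$. Lemma 1 gives $\mathbb P(\mathcal A^c)\le e^{-cn}$.

The quantity $\Phi_j$ depends only on the observations other than $j$. Fix these so that $\Phi_j\le C$, as happens on $\mathcal A$. Under $\mathbb P_j$, sub-Gaussianity then gives $\|Y_j\|_{\psi_1}\le C$ and $\|Y_j\|_{L^4}^2\le C\Phi_j$. By Cauchy–Schwarz, $V_j\le C\Phi_j$ for small $c_1$.

Clip $F$ and the $F_j$ to $[-Cn,Cn]$, with $C$ so large that the clipped variable $\bar F$ equals $F$ on $\mathcal A$. Clipping preserves $|F-F_j|\le Y_j$. Lemmas 1 and 2, with (8), give

$$
\log\mathbb Ee^{\lambda(\bar F-\mathbb E\bar F)}\le Cp\lambda^2\qquad\text{for }|\lambda|\le c .
$$

*Step 4: the mean.* Let $\xi_j=(e_j-x_j^\top u_{-j})^2-e_j^2-Q_j(u_{-j})$. On $\mathcal A$,

$$
F=\sum_j\omega_j\xi_j\mathbf 1\{\|u_{-j}\|^2\le Cn\}+\sum_j\omega_j\{Q_j(u_{-j})-Q_j(u)\}.
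$$

The first sum has mean zero and $L^2$ norm at most $CN$. Its integral over $\mathcal A$ is therefore $O(1)$. On $\mathcal A$, the second sum has absolute value at most

$$
C\sum_j\|u-u_{-j}\|_{\Lambda_j}\le C\Big(U\sum_j\|\Lambda_j\|\Big)^{1/2}\le C\sqrt{U|I|}.
$$

Hence $|\mathbb E\bar F|\le C\sqrt{p|I|}$, and so $|\lambda\mathbb E\bar F|\le C(|I|+p\lambda^2)$.

Finally, $|F|\le CU$ and Lemma 1 give $\mathbb E[e^{\lambda F}\mathbf 1_{\Omega_I\setminus\mathcal A}]\le e^{Cp-cn}\le1$ for small $|\lambda|$. This proves (6). ∎

### B.3 Splitting Heterogeneous Cells

We return to the original coordinates. Put $v=p/n$. Let $A\ge1$ be a constant to be chosen, and require $C_0\ge A$. Until $A$ is fixed, $c$ and $C$ do not depend on it. Call a cell $J$ *regular* if $b_{k,J}^2\le Av$ for all $k\in J$. Singletons are regular, and every regular cell has $s_J^2\le2$.

Given a cell $I$ of size $m$, let $\eta=m^{-1/2}$. Divide $I$ into the classes

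$$
\{k\in I:\ n(1+\eta)^r\le n_k<n(1+\eta)^{r+1}\},\qquad r=0,1,\dots
$$

In each nonempty class, while the current remainder $J$ is not regular, remove some $k$ with $b_{k,J}^2>Av$ and make it a singleton. This produces a deterministic partition $\mathcal J(I)$ of $I$ into regular cells. Let $\nu_I$ be the number of removals.

Sums over $J$ below run over $\mathcal J(I)$, and $n_J=\min_{k\in J}n_k$. Define

$$
\Gamma_I(\beta)=\sum_J\|\beta-\beta_J\|_{W_J}^2,\qquad \hat\Gamma_I=\Gamma_I(\hat\beta_I),
$$

$$
\zeta_I=\sum_J\sum_{k\in J}\sum_{i\in D_k}x_i(y_i-x_i^\top\beta_J),
$$

$$
\Xi_I=\sum_J\frac{U_J}{n_J}+\frac1{nm}\sum_{k\in I}U_{\{k\}}+\frac1n\|\zeta_I\|_{H_I^{-1}}^2 .
$$

**Lemma 4.** We have

$$
\mathbb E[e^{cn\Xi_I}\mathbf 1_{\Omega_I}]\le e^{Cp(\nu_I+\sqrt m)}. \tag{9}
$$

Moreover, on $\Omega_I$,

$$
Av\nu_I\le2\hat\Gamma_I,\qquad \Gamma_I(\beta_I)\le C(\hat\Gamma_I+\Xi_I), \tag{10}
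$$

$$
\tfrac12\hat\Gamma_I-C\Xi_I-4Av\le L(I)-\sum_JL(J)\le\tfrac32\hat\Gamma_I+4Av, \tag{11}
$$

$$
\mathrm{CV}(I)-\sum_J\mathrm{CV}(J)\ge\tfrac3{16}\hat\Gamma_I-C(\Xi_I+Av). \tag{12}
$$

*Proof of (9).* A geometric sum gives $\sum_Jn/n_J\le\nu_I+2\sqrt m$. By Lemma 1 and Jensen's inequality, $\mathbb E[e^{c\theta U_J}\mathbf 1_{\Omega_J}]\le e^{C\theta p}$ for $0<\theta\le1$. Independence then handles each of the first two sums in $\Xi_I$. Lemma 1 also applies to the centered vector $H_I^{-1/2}\zeta_I$, since its residuals have $\psi_2$ norm at most $2\kappa$. Hölder's inequality combines the three bounds.

*Proof of (10).* Let $R(J)=\min_\beta\sum_{k\in J}n_k\|\beta-\beta_k\|_{\Sigma_k}^2$. Consider one class $I'$, whose sample sizes lie in some interval $[n',2n']$. Each removal lowers $R$ of the remainder by at least $n'Av$. Also, for every $\beta$,

$$
2n'\sum_{J\subset I'}\|\beta-\beta_J\|_{W_J}^2\ge\sum_{J\subset I'}\|\beta-\beta_J\|_{H_J}^2\ge R(I')-\sum_{J\subset I'}R(J).
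$$

Dividing by $n'$ and summing over classes proves the first inequality.

For the second, the normal equations give

$$
H_I(\hat\beta_I-\beta_I)=\zeta_I+\sum_J\sum_{k\in J}n_k(\Sigma_k-\hat\Sigma_k)(\hat\beta_I-\beta_J).
$$

By (4) and Cauchy–Schwarz, the inner product of the double sum with any vector $a$ is at most $\frac14\|a\|_{H_I}(n\hat\Gamma_I)^{1/2}$. Since $nW_I\preceq H_I$, we get $\|\hat\beta_I-\beta_I\|_{W_I}^2\le C(\Xi_I+\hat\Gamma_I)$. The triangle inequality gives the claim.

*Proof of (11).* Let $L_J(\beta)=\sum_{k\in J}\mathbb E_{P_k}(y-x^\top\beta)^2$. By the definition of $\beta_J$,

$$
\sum_{k\in J}\Sigma_k(\beta_J-\beta_k)=\sum_{k\in J}(1-n_k/n_J)\Sigma_k(\beta_J-\beta_k),
$$

and $|1-n_k/n_J|\le\eta$. Expanding $L_J$ around $\beta_J$ therefore gives

$$
\big|L_J(\beta)-L_J(\beta_J)-\|\beta-\beta_J\|_{W_J}^2\big|\le\tfrac12\|\beta-\beta_J\|_{W_J}^2+2\eta^2\sum_{k\in J}b_{k,J}^2. \tag{13}
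$$

The last terms sum over $J$ to at most $2Av$. By (5), $\|\hat\beta_J-\beta_J\|_{W_J}^2\le CU_J/n_J$. Now apply (13) at $\hat\beta_I$ and at $\hat\beta_J$.

*Proof of (12).* Let $\hat L_J(\beta)=\sum_{k\in J}n_k^{-1}\sum_{i\in D_k}(y_i-x_i^\top\beta)^2$. Since $\varphi\ge1$, and by (5),

$$
\mathrm{CV}(I)\ge\sum_J\hat L_J(\hat\beta_I),\qquad \mathrm{CV}(J)\le\hat L_J(\hat\beta_J)+CU_J/n_J. \tag{14}
$$

Inequality (13) also holds for the empirical distributions. Together with (4), it gives

$$
\hat L_J(\hat\beta_I)-\hat L_J(\hat\beta_J)\ge\tfrac38\|\hat\beta_I-\hat\beta_J\|_{W_J}^2-\frac Cm\sum_{k\in J}\|\hat\beta_J-\hat\beta_{\{k\}}\|_{\Sigma_k}^2 .
$$

Summed over $J$, the first terms are at least $\frac3{16}\hat\Gamma_I-C\Xi_I$. The subtracted terms total at most $C(\Xi_I+Av)$, by the triangle inequality through $\beta_J$ and $\beta_k$. ∎

### B.4 Proof of Theorem 2

*Case 1: $T\ge Kp$.* Compare $\hat S$ with the partition into singletons. By (14), on $\Omega$,

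$$
\sum_{I\in\hat S}\sum_{k\in I}\|\hat\beta_I-\hat\beta_{\{k\}}\|_{\hat\Sigma_k}^2\le\frac Cn\sum_kU_{\{k\}} .
$$

By (4) and (5), a bound of the same form holds for $\mathcal E(\hat S)$, which dominates the regret. By Lemma 1, this bound is at most $C(Kp+t)/n$ except with probability $\delta$. In the present case, $(Kp+t)/n\le C\rho$.

*Case 2: $T<Kp$.* Put $\epsilon=\sqrt{T/(Kp)}<1$ and $\tau=Kv\epsilon$. Then $T/n\le\tau\le C\rho$. Call a cell $I$ of size $m$ *admissible* if it is regular, or if

$$
m\le\epsilon^{-2}\quad\text{and}\quad\Gamma_I(\beta_I)\le A^2v\sqrt m. \tag{15}
$$

For a partition $S$, form $S'$ by replacing every inadmissible cell $I$ with $\mathcal J(I)$. All cells of $S'$ are admissible. Let $\hat\Gamma$, $\Xi$ and $\Theta$ be the sums of $\hat\Gamma_I$, $\Xi_I$ and $v\sqrt{|I|}$ over the replaced cells.

Disjoint cells are independent, and there are at most $K^K$ partitions. By (9), (10) and a union bound, the following holds for all $S$, on $\Omega$ outside an event of probability $\delta/4$:

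$$
\Xi\le C(\hat\Gamma/A+\Theta+\tau).
$$

Each replaced cell violates (15), so it satisfies $v\sqrt m\le\Gamma_I(\beta_I)/A^2+mv\epsilon$. By (10),

$$
\Theta\le C(\hat\Gamma+\Xi)/A^2+\tau .
$$

For large $A$, the last two displays imply $\Xi+A\Theta\le C(\hat\Gamma/A+A\tau)$. Sum (11) and (12) over the replaced cells, and fix $A$ sufficiently large. For all $S$ we obtain

$$
\mathrm{CV}(S)-\mathrm{CV}(S')\ge\tfrac18\hat\Gamma-C\tau,\qquad -C\tau\le L(S)-L(S')\le2\hat\Gamma+C\tau. \tag{16}
$$

Next, every admissible cell satisfies

$$
s_I^2\le C\min(\sqrt m,\epsilon^{-1}),\qquad \sum_{k\in I}b_{k,I}^2(1+b_{k,I}^2)\le Cmv .
$$

For regular cells this is immediate. Under (15), it follows from $b_{k,I}^2\le2Av+2\gamma_k$. Here $\gamma_k=\|\beta_I-\beta_J\|_{\Sigma_k}^2$ for $k\in J\in\mathcal J(I)$, so that $\sum_k\gamma_k\le A^2v\sqrt m$.

Apply Lemma 3 with $\lambda=\pm c\epsilon$ and multiply over the cells of $S'$:

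$$
\log\mathbb E\big[e^{\pm c\epsilon\sum_{I\in S'}Z_I}\mathbf 1_\Omega\big]\le CK+C\epsilon^2Kp\le CT .
$$

After discarding another event of probability $\delta/4$, we have, for all $S$,

$$
\frac1n\Big|\sum_{I\in S'}Z_I\Big|\le\frac{CT}{n\epsilon}=C\tau. \tag{17}
$$

Let $S_*$ minimize $L$. Since $\mathrm{CV}(\hat S)\le\mathrm{CV}(\hat S')$, (16) gives $\hat\Gamma\le C\tau$ for $S=\hat S$. It also gives

$$
\mathrm{CV}(\hat S')\le\mathrm{CV}(\hat S)+C\tau\le\mathrm{CV}(S_*')+C\tau .
$$

Using (16), (17) and (16) in turn,

$$
L(\hat S)\le L(\hat S')+C\tau\le L(S_*')+C\tau\le L(S_*)+C\tau .\qquad∎
$$

### B.5 Proof of Proposition 1

With equal sample sizes there is only one class, and the left side of (13) vanishes. So the terms $Av$ disappear from (11) and (12), and the exponent in (9) becomes $Cp(\nu_I+1)$.

Form $S'$ by splitting exactly the irregular cells. These have $\nu_I\ge1$, so the union bound gives $\Xi\le C(\hat\Gamma/A+T/n)$. Hence (16) holds with $\tau=T/n$.

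For a partition $S$ into regular cells, let $B_S=\sum_{I\in S}\sum_{k\in I}b_{k,I}^2$. Optimize $\lambda$ in Lemma 3 and take a union bound. For all such $S$,

$$
\Big|\sum_{I\in S}Z_I\Big|\le C\big\{\sqrt{T(p|S|+nB_S)}+T\big\}.
$$

We also have $n\mathcal E(S)=nB_S+\|w\|^2$, where $w$ stacks the vectors $H_I^{1/2}(\hat\beta_I-\beta_I)$. Given covariates in $\Omega$, the vector $w$ is Gaussian of dimension $p|S|$, with covariance at least $\frac45\mathbf I$. Its conditional law therefore satisfies $\mathbb Ee^{-\|w\|^2}\le(13/5)^{-p|S|/2}$. Another union bound gives $\|w\|^2\ge p|S|/3-CT$.

Each of the three union bounds costs probability at most $\delta/4$. Outside these events, (17) holds with right side $C\{\sqrt{\tau\mathcal E(S')}+\tau\}$. The last step of B.4 now gives

$$
\mathcal E(\hat S')\le\mathcal E(S_*')+C\Big\{\sqrt{\tau\mathcal E(\hat S')}+\sqrt{\tau\mathcal E(S_*')}+\tau\Big\}.
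$$

Solve this quadratic inequality, and use $\mathcal E(\hat S)\le\mathcal E(\hat S')+C\tau$ and $\mathcal E(S_*')\le\mathcal E^*+C\tau$. ∎

### B.6 Proof of Theorem 3

We place finitely supported priors on the coefficients. A lower bound on the prior average of a probability holds for at least one instance. Notation introduced here is local.

Call a cell *forbidden* if it contains $k,k'$ such that, for some unit vector $a$,

$$
\Sigma_k\succeq aa^\top,\qquad \Sigma_{k'}\succeq aa^\top,\qquad |a^\top(\beta_k-\beta_{k'})|\ge R .
$$

A forbidden cell has excess loss at least $R^2/2$. The excess loss of the singleton partition has a law that does not depend on the $\beta_k$ or the $\Sigma_k$. So for large $R$, with probability at least $1-\delta$, every partition with a forbidden cell has regret at least $\rho$. In both constructions, the forbidden cells do not depend on the draw from the prior. It therefore suffices to treat rules that avoid them, and to obtain regret $c\rho$ with probability $3\delta$.

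We group the datasets into independent blocks, leaving any leftover datasets alone. We translate the coefficients of different blocks far apart along $\mathbf e$, so that every cell meeting two blocks is forbidden. Translation does not change losses within a block. The regret is then at least the sum of the regrets within blocks.

#### B.6.1 Pairs near the threshold

Each block has two datasets, with $\Sigma_k=\mathbf I$ and coefficients $\pm\theta\mathbf e$. Let $\mathbb P_\theta$ be the law of its data. The merged loss minus the separate loss is

$$
D_\theta=2\|\hat\beta_{\{1,2\}}\|^2-\|\hat\beta_{\{1\}}\|^2-\|\hat\beta_{\{2\}}\|^2+2\theta\,\mathbf e^\top(\hat\beta_{\{1\}}-\hat\beta_{\{2\}}).
$$

For fixed data, this is affine in $\theta$.

We use two standard facts about an $n\times p$ standard Gaussian matrix $X$ with $n\ge C_0p$. First, $\mathbb E(X^\top X)^{-1}=\mathbf I/(n-p-1)$. Second, any fixed moment of $\sqrt n\|X^+\|$ is bounded when $C_0$ is large, where $X^+$ is the pseudoinverse. They give $\mathbb E_\theta D_\theta=b\theta^2-a$, with

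$$
a=\frac{2p}{n-p-1}-\frac{2p}{2n-p-1},\qquad b=2+2\,\mathbb E\|G_{\{1,2\}}^{-1}(G_{\{1\}}-G_{\{2\}})\mathbf e\|^2\in[2,C].
$$

The threshold is thus $\theta_*=\sqrt{a/b}\asymp\sqrt{p/n}$.

We first bound the variance of $D_{\theta_*}$ under $\mathbb P_{\theta_*}$. Up to an additive constant, $D_{\theta_*}$ is a combination of three terms $\|u\|^2$ with $u=X^+e$. Here $e_i=\varepsilon_i$ for the separate fits, and $e_i=\varepsilon_i\pm\theta_*x_i^\top\mathbf e$ for the merged fit. Since $X^\top e$ is a centered sum of independent vectors, $\mathbb E\|u\|^4\le C(p/n)^2$. Differentiation gives

$$
du=(X^\top X)^{-1}dX^\top(e-Xu)+X^+(de-dX\,u).
$$

The gradient of $\|u\|^2$ in $(X,\varepsilon)$ therefore has norm at most

$$
C\|u\|\big\{\|X^+\|^2\|e\|+\|X^+\|(1+\|u\|)\big\}.
$$

The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ yields $\operatorname{Var}D_{\theta_*}\le Cp/n^2$.

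Fix $\ell\ge1$ and let $\theta_0=\max(\theta_*,\sqrt{\ell/n})$. Then

$$
\mathbb E_{\theta_0}|D_{\theta_0}|\le C_1\theta_0\sqrt{\ell/n}.
$$

If $\theta_0=\theta_*$, this follows from the variance bound. Otherwise, both excess losses have mean at most $C\theta_0^2$.

Put $h=10C_1\sqrt{\ell/n}$. Under $\mathbb P_{\theta_0}$, the following three events have the stated probabilities.

- $|D_{\theta_0}|\le\theta_0h$, with probability at least $0.9$, by Markov's inequality.
- The slope of $D_\theta$ is at least $4\theta_0$, with probability at least $1/2$, by symmetry of the noise.
- Both ratios $d\mathbb P_{\theta_0\pm h}/d\mathbb P_{\theta_0}$ exceed $e^{-C\ell}$, with probability at least $0.9$. Indeed, each logarithm has mean absolute value at most $h\sqrt{2n}+nh^2$.

Their intersection has probability at least $0.3$. On it, $D_{\theta_0+h}\ge3\theta_0h$ and $D_{\theta_0-h}\le-3\theta_0h$. Let $\mathbb P^\circ$ be $\mathbb P_{\theta_0}$ conditioned on this intersection. Then, as measures, $\mathbb P_{\theta_0\pm h}\ge2e^{-C_2\ell}\,\mathbb P^\circ$.

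Give each block the parameter $\theta_0\pm h$, with an independent fair sign. We may generate its data from $\mathbb P^\circ$ with probability $2e^{-C_2\ell}$, regardless of the sign. The signs of the blocks generated this way remain independent and fair given all the data. Hence the number of blocks with regret at least

$$
3\theta_0h\ge c(\sqrt{p\ell}+\ell)/n
$$

stochastically dominates $\operatorname{Bin}(\lfloor K/2\rfloor,e^{-C_2\ell})$.

Taking $\ell=1$ gives regret $cK\sqrt p/n$ with probability at least $e^{-C_2}/2$. This exceeds $3\delta$ if $\delta_0$ is small. If $t\ge2C_2K$, we may instead take $\ell=t/(2C_2K)$. All blocks then err with probability at least $\sqrt\delta\ge3\delta$. Together, these choices prove the lower bound

$$
c\,(K\sqrt p+\sqrt{Kpt}+t)/n. \tag{18}
$$

#### B.6.2 A matching problem

Let $c_*$ be a small absolute constant. If $K<8$ or $p<2/c_*$, then (18) proves the theorem. Otherwise, let $q$ be the largest integer with

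$$
q\equiv p\pmod 2,\qquad q\le c_*p,\qquad 2^{q+1}\le K .
$$

Then $q\ge c\min(p,\log K)$. Write $p=q+2d$ and $M=2^q$.

A block has $M$ datasets of each of two types, indexed by $a$ and $b$ in $\{1,\dots,M\}$. Let $w_1,\dots,w_M$ list $\{\pm1\}^q$, and let $s_1,\dots,s_M$ be independent and uniform on this set. For a small $\eta>0$, take the following parameters.

| Dataset | Covariance | Coefficient | Shared part |
|---|---|---|---|
| $a$ | $\operatorname{diag}(\mathbf I_q,\mathbf I_d,\eta^2\mathbf I_d)$ | $(\theta_a,\ aR\mathbf e,\ 0)$ | $\theta_a=s_a/(100\sqrt n)$ |
| $b$ | $\operatorname{diag}(\mathbf I_q,\eta^2\mathbf I_d,\mathbf I_d)$ | $(\theta_b,\ 0,\ bR\mathbf e)$ | $\theta_b=\frac14\sqrt{p/(qn)}\,w_b$ |

A cell containing two datasets of the same type is forbidden. The rule must therefore choose a partial matching between the types.

For dataset $k$, let $Z_k$ consist of the first $q$ columns of its design. Let $V_k$ consist of its other $d$ columns of unit variance, and let $\varepsilon_k$ be its noise vector. Put $\Pi_k=\mathbf I-V_kV_k^+$.

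At $\eta=0$, the pooled design of a pair $\{a,b\}$ has full rank almost surely. So, as $\eta\to0$, the excess loss of the pair converges almost surely to

$$
\sum_{k\in\{a,b\}}\Big\{\|\theta_k-\hat\theta\|^2+\|V_k^+(\varepsilon_k+Z_k(\theta_k-\hat\theta))\|^2\Big\}, \tag{19}
$$

where $\hat\theta$ minimizes $\sum_{k\in\{a,b\}}\|\Pi_k(\varepsilon_k+Z_k(\theta_k-\theta))\|^2$.

Put $E_k=[Z_k,\varepsilon_k]$ and $\alpha=d/(n-d+1)$. For a unit vector $z$,

$$
\|\Pi_kE_kz\|^2\sim\chi^2_{n-d},\qquad \|V_k^+E_kz\|^2\sim\chi^2_d/\chi^2_{n-d+1},
$$

with independent numerator and denominator. Likewise, a singleton has excess loss distributed as $\chi_p^2/\chi^2_{n-p+1}$.

Apply chi-square tail bounds, with a union bound over a net of size $9^{q+1}$ and over the $2M$ datasets. For small $c_*$ and large $C_0$, the following hold throughout the block with probability at least $63/64$:

$$
\Big\|\frac{E_k^\top\Pi_kE_k}{n-d}-\mathbf I\Big\|\le C\sqrt{\frac qn},\qquad \big\|(V_k^+E_k)^\top V_k^+E_k-\alpha\mathbf I\big\|\le\frac{C\sqrt{pq}}n .
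$$

On the same event, $\|V_k^+\varepsilon_k\|^2\le0.6p/n$, and every singleton has excess loss at least $0.9p/n$.

The first matrix bound gives $\|\hat\theta-(\theta_a+\theta_b)/2\|\le C\sqrt{q/n}$. The second then shows that (19) is within $C(q/n+\sqrt{p/n}\,\sqrt{pq}/n)$ of

$$
f(a,b)=\|V_a^+\varepsilon_a\|^2+\|V_b^+\varepsilon_b\|^2+\tfrac{1+\alpha}2\|\theta_a-\theta_b\|^2 .
$$

Let $\lambda=(1+\alpha)\sqrt{pq}/(400n)$. For small $c_*$ and large $C_0$, this error is at most $\lambda/100$. Choose $\eta$ small, after $R$. Then, with probability at least $31/32$, the preceding bounds hold and every pair has excess loss within $\lambda/50$ of $f(a,b)$.

On this event $f(a,b)\le1.4p/n$, which is less than the cost of two singletons. Complete the rule's partial matching to a permutation $\hat\pi$ in any fixed way, and define

$$
\operatorname{sc}(\pi)=\frac1q\sum_as_a^\top w_{\pi(a)}\in[-M,M].
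$$

The quantity $\sum_af(a,\pi(a))+\lambda\operatorname{sc}(\pi)$ does not depend on $\pi$. The regret in the block is therefore at least

$$
\lambda\Big\{\max_\pi\operatorname{sc}(\pi)-\operatorname{sc}(\hat\pi)-M/25\Big\}.
$$

The $s_a$ take at least $(1-1/e)M$ distinct values on average. Matching one representative of each value exactly gives $\mathbb E\max_\pi\operatorname{sc}(\pi)\ge(1-2/e)M$.

Flipping one coordinate of one $s_a$ changes the law of the data by Kullback–Leibler divergence $2\cdot10^{-4}$. By Pinsker's inequality, the total variation distance is at most $1/100$. Hence $\mathbb E\operatorname{sc}(\hat\pi)\le M/100$.

The gap between the two scores thus lies in $[0,2M]$ and has mean at least $M/4$. It is therefore at least $M/8$ with probability at least $1/16$. So each block has regret at least $\lambda M/12$ with probability at least $1/32$.

By averaging, with probability at least $1/64$ this happens in at least a $1/64$ fraction of the $\lfloor K/(2M)\rfloor$ blocks. The total regret is then at least $cK\sqrt{pq}/n$. Together with (18), this proves Theorem 3. ∎

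### B.7 Proof of Theorem 1

*(a)* Put $I=\{1,2\}$, $B=b_{1,I}^2+b_{2,I}^2$ and $\rho_0=(\sqrt{pt}+t)/n$. In the notation of Lemma 3, $L(I)$ equals a constant plus $s^2Q(u)/n$. Cauchy–Schwarz gives $\|g\|^2\le nB/s^2\le2n$.

Steps 1–3 of that proof apply to $Q(u)$ in place of $F$, with $f=Wu-g$ and $f_j=Wu_{-j}-g$. The only change is that $U+\|g\|^2$ replaces $U$ in Step 2. Lemma 2 therefore applies with $d=C(p+\|g\|^2)$.

Since $\|u\|^2\le\|G^{-1}\|\sum_ie_i^2$, the inverse moment condition bounds the $L^2$ norms of $\|u\|^2$ and $Q(u)$ by $CN$. So clipping changes $\mathbb EQ(u)$ by $O(1)$, and $\mathbb E\|u\|^2\le Cp$. The same reasoning applies to the two singletons.

Let $\hat\Delta=L(\{1\})+L(\{2\})-L(I)$. Using $s^2\le1+B$, we obtain, with probability at least $1-\delta/2$,

$$
|\hat\Delta-\Delta|\le C\Big\{\sqrt{B(1+B)t/n}+(1+B)\rho_0\Big\}.
$$

The expected excess loss of the merged fit is at least $B/2-C(1+B)p/n$. That of the separate fits is at most $Cp/n$. Hence $B\le C(|\Delta|+p/n)$, and (2) gives

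$$
|\hat\Delta-\Delta|\le C\Big\{\sqrt{|\Delta|\rho_0}+\rho_0+|\Delta|/\sqrt{C_0}\Big\}\le|\Delta|/2,
$$

once $C_0$ and the constant in the margin are large. A wrong decision would then have regret at least $|\Delta|/2$. Theorem 2, applied with $\delta/2$, excludes this.

*(b)* Use one block from B.6.1, with $\theta=\theta_*\pm c\sqrt{t/n}$. For $t\le p$ and small $c$, the two gains $\Delta=b(\theta_*^2-\theta^2)$ have opposite signs and size of order $\sqrt{pt}/n$. The two laws have Kullback–Leibler divergence $\mathrm{KL}=4c^2t\le t/2$.

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. One of them is therefore at least $\sqrt\delta/4>\delta$. Letting the perturbation of $\theta_*$ tend to zero proves the last assertion, since the total variation distance then tends to zero. ∎
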